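# The Computational Impact of the Ballot Format on Strategic Voting

Claude

*Autonomous unpublished manuscript*

**Abstract.** With complete votes, a greedy method lets one voter manipulate any voting rule based on monotone, efficiently computable scores. We ask how partial a vote can be before this fails. Votes are unweighted and ties favour the manipulators. We prove that all such rules remain easy for one voter to manipulate when votes are semiorders. Unless P = NP, semiorders are the largest ballot format with this property among those closed under deleting a candidate, adding a tied copy and adding a new favourite. Beyond semiorders, complexity can rise and then fall. Manipulating Copeland's rule is NP-complete for one voter who ranks some candidates and leaves the others uncompared. Yet if all partial orders are allowed, it takes polynomial time for a coalition of any size. This depends on a pairwise tie being worth half a point: with any other rational value in $[0,1]$, the problem is NP-complete even for one voter.

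## 1 INTRODUCTION

A voter can have several reasons not to compare two candidates. For example, a reviewer may rank only the papers that she has read, without suggesting that the others are worse. A judge may distinguish two performances only when their marks are far enough apart. A committee member may prefer one applicant to another only when the first is better on every criterion. Such opinions cannot in general be recorded by tying the omitted candidates in last place.

Narodytska and Walsh [19] studied manipulation with *top truncated* votes, where omitted candidates are tied last. They showed that the greedy method of Bartholdi, Tovey and Trick [2] adapts to Copeland's rule with such votes, and suggested looking at other forms of partial vote. We ask where the greedy approach ends. Which ballots keep every monotone rule easy for one voter to manipulate?

Later work has concentrated on weighted coalitions, with top truncated votes [18] or with ties anywhere in a vote [11]. Partial votes are known to make manipulation harder for a special class of elections under a variant of Borda [19], and for weighted coalitions in single peaked elections [11]. We obtain such an increase for Copeland's rule with one unweighted voter and no domain restriction. Partial orders have also been used to model uncertainty about the other votes [7]. Here there is no uncertainty, and each vote is counted as cast.

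In this paper, we show that under mild closure conditions the boundary lies exactly at semiorders. Past this boundary, more freedom for the voter can make manipulation either harder or easier.

## 2 BACKGROUND

A *vote* is a strict partial order $\succ$ on the $m$ candidates. The *margin* of $c$ over $d$ is the number of votes with $c\succ d$ minus the number with $d\succ c$. Each of the following rules elects a candidate with the highest score.

**Copeland$^\alpha$:** A candidate gets 1 point for each positive margin and $\alpha$ points for each zero margin, where $\alpha\in[0,1]$ is a fixed rational. Copeland's rule is the case $\alpha=1/2$. Football leagues score as with $\alpha=1/3$.

**Borda:** A candidate's score is the sum of its margins [5]. On top truncated votes, this is equivalent to the rule Borda$_{av}$ of [19].

**Maximin:** A candidate's score is its smallest margin.

A rule of this kind is *monotone* if it has two properties. First, scores can be computed in polynomial time. Second, the score of $c$ does not fall when a vote is changed so that everyone below $c$ stays below $c$ and no one new appears above $c$. This is the condition of [2], read for partial votes. All the rules above are monotone.

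In the *manipulation problem*, we are given fixed votes, a preferred candidate $p$ and a number $n$ of manipulators in unary. We ask if the manipulators can vote so that no *opponent* (a candidate other than $p$) scores more than $p$. Votes are unweighted and $m$ is unbounded. We write $\mu(c,d)$ for the margin in the fixed votes.

Under a monotone rule, moving $p$ above all other candidates in a vote cannot lower its score or raise that of an opponent. Once every manipulator has done this, the score of $p$ is determined. We call this score $T$.

## 3 BALLOT FORMATS

A *format* is a class of permitted votes, closed under renaming candidates. We consider the following formats.

**Weak orders:** Each candidate gets a real mark $x(c)$, and $c\succ d$ iff $x(c)>x(d)$. These include complete and top truncated votes.

**Semiorders:** Each candidate gets a real mark, and $c\succ d$ iff $x(c)>x(d)+1$.

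**Interval orders:** Each candidate gets a real interval $[l(c),r(c)]$, and $c\succ d$ iff $l(c)>r(d)$.

**Partial orders:** Every vote is permitted.

Each format in this list contains the previous one. We also consider *subset rankings*, which order some candidates linearly and compare the remaining candidates with no one. These are interval orders, as each omitted candidate can be given a very long interval.

A nonempty format is *closed* if it is preserved by deleting a candidate, by adding a tied copy of a candidate, and by adding a new candidate above all others. A tied copy of $c$ is uncompared with $c$ and compares with everyone else as $c$ does. The four formats listed above are closed, and every closed format contains the weak orders.

Let **2+2** be the order on four candidates whose only comparisons are $a\succ b$ and $c\succ d$. Let **3+1** be a chain $a\succ b\succ c$ together with an uncompared candidate. Scott and Suppes [20] proved that a finite partial order is a semiorder iff no four candidates induce 2+2 or 3+1.

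## 4 SEMIORDERS

The greedy methods in [2, 19] fill a vote from the top, one position at a time. A semiorder need not split into positions. We therefore start all opponents with the same mark, and repeatedly lower the mark of any who beat $p$. The same idea solves the max-closed constraints of Jeavons and Cooper [14].

**Proposition 1.** *For every monotone rule, manipulation by one voter takes polynomial time with semiorders, and with weak orders.*

**Proof:** We put $p$ on top and look for a semiorder on the opponents. We first show that each such semiorder has integer marks $\lambda(c)\in\{0,\dots,m^2\}$ with
$$c\succ d \iff \lambda(c)>\lambda(d)+m. \tag{1}$$
Take real marks $x$. Let $\rho(c)<m$ be the number of distinct fractional parts of marks that are smaller than the fractional part of $x(c)$. Then $\lambda(c)=m\lfloor x(c)\rfloor+\rho(c)$ satisfies (1). Any gap larger than $m+1$ between consecutive marks can be shrunk to $m+1$ without affecting (1). The marks then span at most $(m-2)(m+1)\le m^2$, and we translate them into the required range.

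The procedure starts with $\lambda(c)=m^2$ for every opponent. While the vote given by (1) leaves some opponent with a score above $T$, it lowers the mark of one such opponent by 1. It fails if a mark becomes negative. There are at most $m^3$ steps, and if the procedure does not fail then $p$ wins.

Suppose marks $\lambda^*$ in the required range make $p$ win. We claim that $\lambda\ge\lambda^*$ throughout. This holds at the start. Suppose it holds now, and consider an opponent with $\lambda(c)=\lambda^*(c)$. Everyone below $c$ under $\lambda$ is below $c$ under $\lambda^*$. Everyone above $c$ under $\lambda^*$ is above $c$ under $\lambda$. By monotonicity, the current score of $c$ is at most its score under $\lambda^*$, which is at most $T$. Hence $c$ is not lowered. This proves the claim, so the procedure does not fail.

For weak orders, replace (1) by $c\succ d\iff\lambda(c)>\lambda(d)$. ∎

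## 5 BEYOND SEMIORDERS

### 5.1 Copeland gadgets

Our reductions for Copeland$^\alpha$ share one construction. A *gadget* is a set $X$ of candidates, each with a *budget* $b(c)$, in which some pairs are designated as either tied or narrow.

- A *tied* pair $\{c,d\}$ has fixed margin 0. If the manipulator compares them, the upper candidate gains $1-\alpha$ and the lower loses $\alpha$.
- In a *narrow* pair $(c,d)$, candidate $c$ trails $d$ by one vote. If the manipulator votes $c\succ d$, then $c$ gains $\alpha$ and $d$ loses $1-\alpha$.

In all other cases these pairs leave the scores unchanged. A vote *respects the budgets* if the net gain of each $c\in X$ from these pairs is at most $b(c)$.

**Lemma 1.** *Let $q$ be the denominator of $\alpha$ in lowest terms. Given a gadget whose budgets are polynomially bounded multiples of $1/q$, we can build in polynomial time an election on $X\cup Z$, with $p\in Z$, such that:*

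*(a) every vote that makes $p$ win respects the budgets;*

*(b) every vote that respects the budgets and puts all of $Z$ above all of $X$ makes $p$ win.*

*The fixed votes are complete or top truncated. If there are no tied pairs and all budgets are integers, then the fixed votes are complete and (b) holds wherever $Z$ is placed.*

**Proof:** Unless stated otherwise, contests have margin $\pm3$, so the manipulator cannot affect them. Decide the undesignated pairs in $X$ arbitrarily. Let $\sigma(c)$ be the points that $c$ gets within $X$ from the fixed votes. Choose an integer $0\le j_c<q$ such that
$$w(c)=\sigma(c)+j_c\alpha+b(c)$$
is an integer. Give $c$ exactly $j_c$ *helpers*, each of which trails $c$ by one vote and beats the rest of $X$. Contests between helpers are arbitrary. Let $Y$ consist of $X$ and the helpers, and let $N=|Y|+\max_c|w(c)|$.

Add $6N+1$ dummies, each beating exactly $3N$ other dummies. Candidate $p$ beats all of $Y$ and $5N-|Y|$ dummies. Each $c\in X$ beats $5N-w(c)$ dummies. The dummies win their remaining contests against $Y\cup\{p\}$. The set $Z$ consists of $p$, the helpers and the dummies.

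Whatever the manipulator does, $p$ scores $5N$, a dummy at most $4N+1\le 5N$, and a helper at most $N$. A candidate $c\in X$ with net gain $g$ scores at least $5N+g-b(c)$, with equality if its helpers are above it. This gives (a) and (b).

We realize the margins following McGarvey [17]. The complete vote $c\succ d\succ x_1\succ\dots\succ x_{m-2}$ and the top truncated vote $x_{m-2}\succ\dots\succ x_1$ together add 1 to $\mu(c,d)$ and affect no other pair. If we complete the second vote with $c\succ d$, they add 2. With no tied pairs and integer budgets, there are no helpers and all margins are odd. We can then start from one complete vote and use only steps of 2. ∎

### 5.2 Semiorders are the limit

We now show that one fixed rule is hard in every closed format that goes outside the semiorders. Under Copeland$^{1/3}$, a tie distributes fewer points than a win. This also underlies the hardness of deciding if a football team can still win its league [3, 16]. Our reductions must, in addition, produce a transitive vote of a prescribed shape.

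**Proposition 2.** *Manipulation of Copeland$^{1/3}$ by one voter is NP-hard in every closed format that contains a vote which is not a semiorder.*

**Proof:** By deletion and the theorem of Scott and Suppes, the format contains 2+2 or 3+1. It therefore contains every vote obtained from that order by replacing each candidate with a tied group and then adding candidates on top. By Lemma 1, it is enough to give a gadget for which a satisfying assignment yields a vote of this shape, and any vote respecting the budgets yields a satisfying assignment.

We reduce from satisfiability with each literal in at most two clauses. This is NP-hard, since satisfiability is NP-hard with at most three occurrences of each variable [21] and pure literals can be eliminated. The gadget has a candidate for each variable, each literal and each clause. We count in thirds of a point. A tied pair then has effect $(+2,-1)$ on its upper and lower candidates, and a narrow pair has effect $(+1,-2)$.

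Each clause $C$ has budget $-1$, and there is a narrow pair $(\ell,C)$ for each literal $\ell\in C$. Call a literal *active* if it is above a clause that contains it. If the budgets are respected, every clause contains an active literal. To recover an assignment, we need only show that complementary literals are not both active.

**The format contains 2+2.** Each variable has budget $-1$ and forms a tied pair with each of its two literals. Each literal has budget 2.

Given a satisfying assignment, put all true literals above all clauses, put all false literals above all variables, and make no other comparisons. Each literal gains at most 2, each variable loses 1, and each clause loses at least 2.

Conversely, suppose the budgets are respected. Each variable is below one of its literals. That literal gains 2 and cannot lose points in any other pair, so it is not active.

**The format contains 3+1.** Each variable $x$ has budget 1 and forms a narrow pair $(x,\ell)$ with each of its two literals. Each literal has budget 0.

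Given a satisfying assignment, put the variables above the true literals, and these above the clauses. Leave the false literals uncompared. Each variable gains 1. Each true literal loses 2 and gains at most 2. Each clause loses at least 2.

Conversely, suppose the budgets are respected. An active literal must be below its variable to offset its gain. A variable can afford to be above only one of its literals. ∎

Hence, unless P = NP, every closed format in which all monotone rules are easy for one manipulator is contained in the semiorders. By Proposition 1, the semiorders are themselves such a format.

## 6 COPELAND'S RULE

We now turn to $\alpha=1/2$. Here each effective comparison moves half a point from the lower candidate to the upper. For example, suppose $u_1$ and $u_2$ each trail both $v_1$ and $v_2$ by one vote. Suppose each $v_i$ must lose half a point, and each $u_i$ can afford only half a point. Voting just $u_1\succ v_1$ and $u_2\succ v_2$ succeeds. No interval order does, since an interval order with these two comparisons also has $u_1\succ v_2$ or $u_2\succ v_1$, and the other pairing fails in the same way.

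### 6.1 Copeland and interval orders

If omitted candidates are tied last, one voter can manipulate Copeland's rule in polynomial time [19]. If they are instead left uncompared, the problem is intractable.

**Proposition 3.** *Manipulation of Copeland's rule by one voter is NP-complete with subset rankings, and with interval orders. This holds even if all fixed votes are complete.*

**Proof:** Membership in NP is clear. A matching is *uniquely restricted* if no other matching covers exactly the same vertices. It is NP-complete to decide if a bipartite graph $(U,V,E)$ has such a matching with at least $k$ edges [13]. We may suppose that $k$ is even, as otherwise we add an isolated edge and increase $k$ by one.

For a matching $u_1v_1,\dots,u_kv_k$ with each $u_i\in U$, draw an arc $i\to j$ whenever $i\ne j$ and $u_iv_j\in E$. Directed cycles correspond to alternating cycles, so the matching is uniquely restricted iff this digraph is acyclic. In particular, the property passes to submatchings.

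The gadget has candidates $U\cup V\cup\{h,t\}$ and no tied pairs. Its narrow pairs are $(h,u)$ for $u\in U$, $(u,v)$ for $uv\in E$, and $(v,t)$ for $v\in V$. The budgets are $|U|$ for $h$, $-k/2$ for $t$, and 0 for everyone else. The last part of Lemma 1 applies, so $p$ wins iff the budgets are respected.

Suppose there is a uniquely restricted matching with $k$ edges. Number its edges so that $u_iv_j\in E$ implies $j\le i$. Cast the subset ranking
$$h\succ u_1\succ v_1\succ u_2\succ v_2\succ\dots\succ u_k\succ v_k\succ t.$$
The only neighbour of $u_i$ below it is $v_i$. Each $u_i$ and $v_i$ therefore gains half a point and loses half a point. Candidate $t$ loses $k/2$ and $h$ gains $k/2$. The budgets are respected.

Conversely, suppose an interval order respects the budgets. Then there are $k$ candidates $v_1,\dots,v_k\in V$ above $t$. Each $v_i$ gains half a point from $t$, so it is below some neighbour $u_i\in U$. A member of $U$ can lose at most half a point, so it is above at most one of its neighbours. Hence the edges $u_iv_i$ form a matching. Moreover, an arc $i\to j$ implies $u_i\not\succ v_j$, and so
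$$r(v_i)<l(u_i)\le r(v_j).$$
The digraph is thus acyclic, and the matching is uniquely restricted. Since subset rankings are interval orders, this proves both claims. ∎

### 6.2 Copeland and partial orders

If we permit all partial orders, manipulation becomes easy again, even for coalitions. We prove this for a family of rules. A *unit step rule* scores a candidate by summing $f$ over its margins, where $f:\mathbb Z\to\mathbb Z$ is odd, computable in polynomial time, and satisfies $f(x+1)-f(x)\in\{0,1\}$. Copeland's rule is equivalent to $f(x)=\operatorname{sign}(x)$, and Borda is $f(x)=x$.

Network flows have been used for Copeland elections in which votes need not be transitive [8, 10]. The difficulty is to split a flow into $n$ transitive votes. Avery [1] observed that an oriented graph with the fewest arcs for its score sequence is transitive, which settles one voter under Borda. For a coalition, we charge each unit of flow the number of voters that it needs, and read the votes off the dual solution.

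**Proposition 4.** *Under a unit step rule, any vector of scores that $n$ manipulators can reach with arbitrary asymmetric relations can also be reached with partial orders. Manipulation with partial orders takes polynomial time, with $n$ part of the input.*

**Proof:** We build a directed multigraph on the candidates. For $c\ne d$ and $1\le i\le n$, it has an arc $(c,d,i)$ from $c$ to $d$, of cost $i$, iff
$$f(\mu(c,d)+i)-f(\mu(c,d)+i-1)=1.$$
For a set $F$ of arcs, let $\partial F(c)$ be the number of arcs in $F$ leaving $c$ minus the number entering $c$.

Suppose the manipulators add $y(c,d)$ to the margin of $c$ over $d$. Let $F_y$ be the set of arcs $(c,d,i)$ with $i\le y(c,d)$. When $y(c,d)>0$, candidate $c$ gains one point for each such arc, and $d$ loses the same amount as $f$ is odd. Hence the score of each $c$ changes by $\partial F_y(c)$. For the first claim, it suffices to show that for *every* set $F_0$ of arcs, some $n$ partial orders change the scores by $\partial F_0$.

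**Constructing the votes.** Choose a set $F$ of least total cost with $\partial F=\partial F_0$. This is a minimum cost flow problem with unit capacities. In polynomial time we obtain $F$ and optimal dual potentials $\pi$. By complementary slackness, every arc $(c,d,i)$ satisfies
$$\pi(c)-\pi(d)>i\ \Rightarrow\ (c,d,i)\in F,\qquad \pi(c)-\pi(d)<i\ \Rightarrow\ (c,d,i)\notin F. \tag{2}$$
The $i$th manipulator votes $c\succ_i d$ iff
$$\pi(c)-\pi(d)>i,\quad\text{or}\quad \pi(c)-\pi(d)=i\ \text{ and }\ (c,d,i)\in F.$$
This relation is asymmetric since $i>0$. It is transitive since $c\succ_i d\succ_i e$ gives $\pi(c)-\pi(e)\ge 2i>i$.

**Checking the scores.** If $c\succ_i d$, then $c\succ_j d$ for all $j<i$, and no manipulator puts $d$ above $c$. These votes therefore have $y(c,d)\ge i$ iff $c\succ_i d$. By (2), an arc $(c,d,i)$ is in $F$ iff $c\succ_i d$. Hence $F_y=F$, and the scores change by $\partial F_0$.

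**Finding a manipulation.** Let $\sigma$ denote the scores from the fixed votes. As $p$ can be put on top, a manipulation exists iff some set $F_0$ has $\partial F_0(p)=T-\sigma(p)$ and $\partial F_0(c)\le T-\sigma(c)$ for each opponent $c$. This is an integral flow feasibility problem, so it takes polynomial time. ∎

By contrast, manipulating Borda with two voters is NP-hard with complete votes [4, 6] and with top truncated votes [19]. Proposition 4 does need unweighted votes. With three candidates and $p$ on top, every partial order is complete or top truncated. Weighted manipulation is then NP-hard for both Borda [19] and Copeland [11, 18].

### 6.3 Other values of a tie

With complete votes and $\alpha\ne1/2$, manipulating Copeland$^\alpha$ is polynomial for one voter [2] and NP-complete for coalitions [9, 10]. With partial orders, one voter is enough for hardness.

We use two NP-complete versions of the disjoint paths problem. Given a graph $G$ with distinct *sources* $s_1,\dots,s_k$ and *targets* $t_1,\dots,t_k$, we ask for vertex disjoint paths from each $s_i$ to $t_i$. This is NP-complete for directed graphs with $k=2$ [12], and for undirected graphs with $k$ part of the input [15]. By subdividing edges, we may suppose that no two terminals are adjacent and that a directed $G$ has no opposite arcs. We may also suppose that every vertex is reachable from a source: an unreachable target makes the answer no, and other unreachable vertices can be deleted.

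**Proposition 5.** *For every rational $\alpha\in[0,1]$ other than $1/2$, manipulation of Copeland$^\alpha$ by one voter is NP-complete with partial orders.*

**Proof:** Membership in NP is clear. Let $\beta=\min(\alpha,1-\alpha)$ and $\gamma=1-\beta>\beta$. We say that there is a *cheap link* from $c$ to $d$ if voting $c\succ d$ gives $\beta$ to $c$ and takes $\gamma$ from $d$. A *dear link* gives $\gamma$ and takes $\beta$.

If $\alpha<1/2$, narrow pairs are cheap, tied pairs are dear, and we take $G$ to be directed. If $\alpha>1/2$, tied pairs are cheap, narrow pairs are dear, and we take $G$ to be undirected. Note that a tied pair gives a link in both directions.

The gadget consists of the vertices of $G$. Each edge is a cheap link, and there is a dear link from $s_i$ to $t_j$ whenever $i\ne j$. Sources have budget $\beta$ and targets have budget $-\gamma$. Other vertices have budget 0 if $\beta>0$, and $-\gamma$ if $\beta=0$. By Lemma 1, it suffices to show that the budgets can be respected iff the paths exist.

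Suppose the paths exist. If $\beta>0$, shorten them until no edge skips forward along a path. Order each path as a chain with its source on top, and make no other comparisons. Sources gain $\beta$, targets lose $\gamma$, inner vertices have net gain $\beta-\gamma<0$, and all other vertices are unaffected.

If $\beta=0$, attach the remaining vertices one at a time along edges, so that the paths grow into a spanning forest rooted at the sources. Vote $c\succ d$ iff $c$ is a proper ancestor of $d$. Dear links join different trees, so no one gains anything. Every vertex other than a source loses at least $\gamma$.

Conversely, suppose the budgets are respected. Call $c$ a *parent* of $d$ if $c\succ d$ and there is a link from $c$ to $d$. Every vertex with a negative budget has a parent. A vertex that is a parent but not a source also has a parent: either its budget is negative, or it gains at least $\beta>0$ against a budget of 0.

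Following parents upwards from $t_j$, we therefore end at a source $s_i$ with no parent. This source loses nothing, and $s_i\succ t_j$ by transitivity. If $i\ne j$, it gains at least $\gamma>\beta$, which exceeds its budget. Hence $i=j$.

As this holds for every $j$, no source has a parent. No source can then afford to be a parent along a dear link. Every dear link involves a source, so the chains that we followed use only cheap links. They are thus paths in $G$ from $s_j$ to $t_j$. If paths $i\ne j$ met, transitivity would give $s_i\succ t_j$, which we have excluded. ∎

## 7 MAXIMIN

Under Copeland's rule, interval orders are hard and partial orders are easy. Under maximin, it is the other way round. The hardness proof below adapts the disjoint paths reduction of Xia et al. [22] for two manipulators with complete votes.

**Proposition 6.** *Manipulation of maximin by one voter takes polynomial time with interval orders, but is NP-complete with partial orders.*

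**Proof:** Put $p$ on top. Call an opponent $c$ *safe* if $\mu(c,p)\le T+1$, or if $\mu(c,d)\le T-1$ for some opponent $d$. Between opponents, draw a *strong* arc $d\to c$ if $\mu(c,d)=T+1$, and a *weak* arc $d\to c$ if $\mu(c,d)=T$. A vote *honours* the strong arc if $d\succ c$, and the weak arc if $c\not\succ d$. Then $p$ wins iff every unsafe opponent has an honoured incoming arc.

**Interval orders.** We build the vote in blocks, each wholly below the earlier ones, using two steps.

1. If an unplaced opponent is safe or has an arc from a placed opponent, place it next.
2. Otherwise, look among the unplaced opponents for a simple cycle $c_1\to\dots\to c_k\to c_1$ in which both arcs at $c_k$ are weak. Place the block consisting of $c_1\succ\dots\succ c_{k-1}$ and an uncompared $c_k$. This honours the whole cycle.

To find such a cycle, we try each pair of weak arcs $a\to b\to c$ and search for a path from $c$ to $a$ that avoids $b$, allowing $a=c$. If all opponents are placed, the vote is an interval order and $p$ wins.

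Suppose we get stuck, although some interval order makes $p$ win. Follow its honoured arcs backwards from an unplaced opponent. As step 1 does not apply, we stay among unsafe, unplaced opponents and eventually close a simple cycle. As step 2 does not apply, this cycle has no two consecutive weak arcs. It therefore splits into pieces, each a strong arc $d\to c$, possibly followed by a weak arc $c\to e$. We have $l(d)>r(c)\ge l(c)$, and in the second case also $r(c)\ge l(e)$. So $l$ falls strictly along every piece of the cycle, which is impossible.

**Partial orders.** Membership in NP is clear. Take a directed instance of disjoint paths with $k=2$, prepared as in Section 6.3. Its vertices are the opponents. Set $\mu(d,c)=2$ for each arc $d\to c$ of $G$, and $\mu(t_1,s_2)=\mu(t_2,s_1)=3$. All other pairs of opponents have margin 0, and each opponent beats $p$ by 4. We realize these margins as in Lemma 1. Then $T=-3$ and no opponent is safe. The strong arcs are those of $G$, and the weak arcs are $t_1\to s_2$ and $t_2\to s_1$.

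If $p$ wins, the honoured arcs contain a simple cycle. By transitivity, this cycle cannot have zero weak arcs or exactly one. It thus uses both, and removing them leaves the two disjoint paths. Conversely, given the paths, order each as a chain and leave the chains uncompared. Place the other opponents below them by step 1, which is possible as each is reachable from a source. ∎

Table 1 collects our results for one manipulator.

| Rule | Weak orders | Semiorders | Interval orders | Partial orders |
|---|---|---|---|---|
| Copeland | P | P | NP-complete | P (also for coalitions) |
| Copeland$^{1/3}$ | P | P | NP-complete | NP-complete |
| Maximin | P | P | P | NP-complete |

**Table 1.** Complexity of manipulation by one unweighted voter.

## 8 CONCLUSIONS

We asked how partial a vote can be while all monotone rules remain easy for one voter to manipulate. Among closed formats, and unless P = NP, the answer is the semiorders. Beyond them, the rule and the format have to be considered together. For Copeland's rule, leaving omitted candidates uncompared makes manipulation intractable for one voter, while permitting all partial orders makes it tractable for every unweighted coalition.

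Our hardness results concern the worst case and say little about typical elections. Several questions remain. Can one voter manipulate Borda in polynomial time with interval orders? Exactly which closed formats make Copeland's rule easy? And can the construction in Proposition 4 be used for bribery, where the votes to be replaced must also be chosen?

## REFERENCES

[1] P. Avery. Score sequences of oriented graphs. *Journal of Graph Theory*, 15, 1991.

[2] J. Bartholdi, C. Tovey and M. Trick. The computational difficulty of manipulating an election. *Social Choice and Welfare*, 6, 1989.

[3] T. Bernholt, A. Gülich, T. Hofmeister and N. Schmitt. Football elimination is hard to decide under the 3-point-rule. *MFCS*, 1999.

[4] N. Betzler, R. Niedermeier and G. Woeginger. Unweighted coalitional manipulation under the Borda rule is NP-hard. *IJCAI*, 2011.

[5] J. Cullinan, S. Hsiao and D. Polett. A Borda count for partially ordered ballots. *Social Choice and Welfare*, 42, 2014.

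[6] J. Davies, G. Katsirelos, N. Narodytska and T. Walsh. Complexity of and algorithms for Borda manipulation. *AAAI*, 2011.

[7] P. Dey, N. Misra and Y. Narahari. Complexity of manipulation with partial information in voting. arXiv:1604.04359, 2016.

[8] P. Faliszewski, E. Hemaspaandra, L. Hemaspaandra and J. Rothe. Llull and Copeland voting computationally resist bribery and constructive control. *JAIR*, 35, 2009.

[9] P. Faliszewski, E. Hemaspaandra and H. Schnoor. Copeland voting: ties matter. *AAMAS*, 2008.

[10] P. Faliszewski, E. Hemaspaandra and H. Schnoor. Manipulation of Copeland elections. *AAMAS*, 2010.

[11] Z. Fitzsimmons and E. Hemaspaandra. Complexity of manipulative actions when voting with ties. *ADT*, 2015.

[12] S. Fortune, J. Hopcroft and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10, 1980.

[13] M. Golumbic, T. Hirst and M. Lewenstein. Uniquely restricted matchings. *Algorithmica*, 31, 2001.

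[14] P. Jeavons and M. Cooper. Tractable constraints on ordered domains. *Artificial Intelligence*, 79, 1995.

[15] R. Karp. On the computational complexity of combinatorial problems. *Networks*, 5, 1975.

[16] W. Kern and D. Paulusma. The new FIFA rules are hard: complexity aspects of sports competitions. *Discrete Applied Mathematics*, 108, 2001.

[17] D. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21, 1953.

[18] V. Menon and K. Larson. Complexity of manipulation in elections with top-truncated ballots. arXiv:1505.05900, 2015.

[19] N. Narodytska and T. Walsh. The computational impact of partial votes on strategic voting. *ECAI*, 2014.

[20] D. Scott and P. Suppes. Foundational aspects of theories of measurement. *Journal of Symbolic Logic*, 23, 1958.

[21] C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8, 1984.

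[22] L. Xia, M. Zuckerman, A. Procaccia, V. Conitzer and J. Rosenschein. Complexity of unweighted coalitional manipulation under some common voting rules. *IJCAI*, 2009.
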